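\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}:}
\newcommand{\defn}[1]{\underline{#1}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\sweep}{\textnormal{\textsc{Sweep}}}
\newcommand{\twosweep}{\textnormal{\textsc{TwoSweep}}}
\newcommand{\conn}{\textnormal{\textsc{Conn}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Scheduling a Spanning Tree With Edge Conflicts:\\ One Inequality, Used Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Connectivity Scheduling}, one must choose a spanning tree of an
$n$-node graph and split its edges into as few sets as possible, each of them
feasible in a weighted conflict graph. Halld\'orsson, Kortsarz, Mitra and Tonoyan
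gave an $O(\rho\log n)$-approximation for conflict graphs that are
$\rho$-inductive independent with respect to a given ordering, where $\rho\ge1$.

We give a shorter, self-contained proof of their theorem. Each feasible set is
built by running a greedy sweep and then running the same sweep backwards over
the result. A single inequality analyzes both sweeps, and it compares the first
one directly with the whole optimal tree. At most $\lceil(4\rho\chi+2)\ln n\rceil$
sets are used, where $\chi$ is the optimum. The same bound follows for the
original algorithm.
\end{abstract}

\section{Introduction}

We revisit the task of connecting a wireless network by a tree whose links can
all transmit within a few time slots. Only some node pairs are available as
links, and interference limits which links can share a slot.

The tree and its schedule cannot safely be chosen one after the other.
Halld\'orsson, Kortsarz, Mitra and Tonoyan~\cite{HKMT18} showed that a minimum
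spanning tree may need polynomially many slots when another tree needs only a
constant number. Their main theorem is that a greedy algorithm, which builds the
tree one slot at a time, comes within a factor $O(\rho\log n)$ of the optimum.
Here $\rho$ is the inductive independence of the conflict graph, a parameter that
is small in the standard interference models.

Their proof goes through an auxiliary problem, that of finding a largest feasible
forest. An averaging argument extracts a feasible set from a ``semi-feasible''
one. A three-way split and a double count show that this set approximates the
largest feasible forest. The pigeonhole principle relates that forest to the
optimal tree, and a set cover argument bounds the number of rounds. The purpose
of this note is to show that the double count can do nearly all of the work.

\mypar{Our Results}
We prove that, given an ordering that witnesses $\rho$-inductive independence, a
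greedy algorithm finds a spanning tree and schedules it in at most
$\lceil(4\rho\chi+2)\ln n\rceil$ slots, where $\chi$ is the optimum. For
$\rho\ge1$ this is the $O(\rho\log n)$-approximation of~\cite{HKMT18}. (For
smaller $\rho$, both proofs give the ratio $O(\log n)$.)

The simplification comes from one observation.
\begin{quote}
\emph{A greedy sweep competes with every forest that is light in the direction
of the sweep, whether or not that forest is feasible.}
\end{quote}
Here ``light'' means that each link has bounded interference with the part of the
forest lying ahead of it. The optimal tree is light in the forward direction, so
we need no auxiliary problem and no pigeonhole step. The output of a sweep is
light in the backward direction, so a second sweep makes it feasible and we need
no averaging argument. The observation itself is one chain of inequalities
(Lemma~\ref{lem:sweep}).

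\mypar{Definitions}
We use the model of~\cite{HKMT18}. The \defn{link graph} $\calL=(V,L)$ is
connected and has $n\ge2$ nodes; its edges are called links. The
\defn{conflict graph} $\calC=(L,W)$ gives a weight $W(f,e)\ge0$ to each ordered
pair of links, with $W(e,e)=0$. Put
\[
   w(e,f)=W(e,f)+W(f,e).
\]
A set in place of an argument stands for the sum over its members. A set
$S\subseteq L$ is \defn{feasible} if $W(S,e)\le1$ for every $e\in S$. Subsets of
feasible sets are feasible.

\textsc{Connectivity Scheduling} asks for a spanning tree of $\calL$ together
with a partition of its links into the least possible number of feasible sets,
called \defn{slots}. We write $\chi$ for this number and $T^*$ for a tree that
attains it.

The conflict graph is $\rho$-\defn{inductive independent} with respect to a
linear order $\prec$ on $L$ if $w(f,I)\le\rho$ whenever $I$ is feasible and the
link $f$ precedes all links of $I$. As in~\cite{HKMT18}, the order is part of the
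input.

\mypar{Related Work}
The worst-case study of connectivity in the physical (SINR) model began with
Moscibroda and Wattenhofer~\cite{MW06}. The general problem was posed
in~\cite{HKMT18}, and the journal version~\cite{HKMT21} states the same ratio.
Our comparisons and theorem numbers refer to the arXiv text of~\cite{HKMT18}. We
know of no shorter earlier proof. Inductive independence is due to Akcoglu et
al.~\cite{AADK02} (see also Ye and Borodin~\cite{YB12}), and its weighted form to
Hoefer, Kesselheim and V\"ocking~\cite{HKV14}.

The ingredients of our proof all have precedents. The forward sweep is the main
loop of the algorithm \textsf{CapKruskal} of~\cite{HKMT18}, which adds Kruskal's
cycle test to the capacity algorithms of Kesselheim~\cite{K11} and of
Halld\'orsson and Mitra~\cite{HM11}. The double count and the repeated
contraction are also taken from~\cite{HKMT18}. Light sets are essentially the
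\emph{amenable} sets of Halld\'orsson and Mitra~\cite{HM12}, who used them to
schedule a known tree, the Euclidean minimum spanning tree, in $O(\log n)$ slots.
A backward pass that restores feasibility and keeps half of the elements appears,
with a slightly different test and its own analysis, in the LP rounding
of~\cite[Lemma~8 in the arXiv text]{HKV14}. Passes in opposite directions are
also used for signal strengthening~\cite{GHW14}. What we add is that one lemma
covers both passes and applies directly to the unknown tree $T^*$.

\mypar{Outline of the paper}
Sec.~\ref{sec:greedy} contains the algorithm and the entire proof. In
Sec.~\ref{sec:implications} we recover the statements of~\cite{HKMT18} for their
own algorithms and note some further consequences. We end with open issues.

\section{Greedy Algorithm}
\label{sec:greedy}

We work in a multigraph $G$ obtained from $\calL$ by contracting links. All links
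are kept, with their weights, and a loop counts as a cycle. We regard $L$ as a
list sorted by $\prec$.

The procedure $\sweep$ (Alg.~\ref{alg:sweep}) reads a list of links and stacks up
those that it accepts, so it returns them \emph{in reverse order}. The algorithm
$\twosweep$ (Alg.~\ref{alg:two}) calls it twice for each slot.

\noindent
\begin{minipage}[t]{0.54\textwidth}
\begin{algorithm}[H]
\caption{$\sweep(G,A)$}
\label{alg:sweep}
\begin{algorithmic}[1]
\STATE $S\leftarrow$ the empty list
\FOR{each link $e$ of the list $A$, in order}
  \IF{$S+e$ is a forest of $G$ and $w(e,S)\le\frac12$}
    \STATE put $e$ at the front of $S$
  \ENDIF
\ENDFOR
\RETURN $S$
\end{algorithmic}
\end{algorithm}
\end{minipage}\hfill
\begin{minipage}[t]{0.43\textwidth}
\begin{algorithm}[H]
\caption{$\twosweep(\calL,\calC)$}
\label{alg:two}
\begin{algorithmic}[1]
\STATE $G\leftarrow\calL$
\WHILE{$G$ has two or more nodes}
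  \STATE $S\leftarrow\sweep(G,L)$
  \STATE $S'\leftarrow\sweep(G,S)$
  \STATE output $S'$ as a new slot
  \STATE contract the links of $S'$ in $G$
\ENDWHILE
\end{algorithmic}
\end{algorithm}
\end{minipage}

\bigskip
For links $f,e$ of a list $A$, write $f<e$ if $f$ comes before $e$. A set
$B\subseteq A$ is $\lambda$-\defn{light} in $A$ if
\[
   \sum_{e\in B:\ f<e} w(f,e)\le\lambda\qquad\text{for every } f\in A .
\]
The list returned by $\sweep$ is $\frac12$-light in itself, since the links that
follow a link are exactly those against which it was tested.

\begin{lemma}
\label{lem:sweep}
Let $S=\sweep(G,A)$. Every forest $B$ of $G$ that is $\lambda$-light in $A$
satisfies $|B|\le(2\lambda+1)|S|$.
\end{lemma}

\begin{proof}
A $k$-node component of the forest $(V(G),S)$ has $k-1$ links of $S$, and it
contains both ends of at most $k-1$ links of $B$. So at least $|B|-|S|$ links of
$B$ run between different components. These links were rejected although they
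closed no cycle, so they failed the weight test. Hence
\[
  \frac{|B|-|S|}{2}
  \ \le\ \sum_{e\in B}\ \sum_{f\in S:\ f<e} w(e,f)
  \ =\ \sum_{f\in S}\ \sum_{e\in B:\ f<e} w(f,e)
  \ \le\ \lambda|S| . \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
If $\calC$ is $\rho$-inductive independent with respect to the given order
$\prec$, then $\twosweep$ outputs a spanning tree of $\calL$, partitioned into at
most $\lceil(4\rho\chi+2)\ln n\rceil$ feasible sets.
\end{theorem}

\begin{proof}
Consider a round, and let $e\in S'\subseteq S$. The first sweep bounds by
$\frac12$ the weight between $e$ and the links of $S'$ that precede it in
$\prec$. The second sweep does the same for those that follow it. Thus
$W(S',e)\le w(e,S')\le1$, and $S'$ is feasible.

The tree $T^*$ is $\rho\chi$-light in $L$, because its links after any link $f$
fall into $\chi$ feasible sets, each contributing at most $\rho$. Suppose that
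$G$ has $m+1$ nodes at the start of the round. Contraction preserves
connectivity, so $T^*$ contains a spanning tree $B$ of $G$, which has $m$ links
and is also $\rho\chi$-light in $L$. Apply Lemma~\ref{lem:sweep} to the first
sweep with the forest $B$, and to the second sweep with the $\frac12$-light
forest $S$:
\[
   m\ \le\ (2\rho\chi+1)\,|S|\ \le\ (2\rho\chi+1)\cdot2\,|S'| .
\]
Contracting the forest $S'$ therefore lowers $m$ by $|S'|\ge m/K$, where
$K=4\rho\chi+2$. After $t$ rounds we have $m\le(n-1)(1-1/K)^t<n\exp(-t/K)$, so
$m$ reaches $0$ within $\lceil K\ln n\rceil$ rounds. At that point the slots
connect all nodes and have $n-1$ links in total, so they partition a spanning
tree.
\end{proof}

The algorithm needs to know neither $\rho$ nor $\chi$. It runs in polynomial
time, as it makes at most $n-1$ rounds of $O(n|L|)$ operations each.

\section{Implications}
\label{sec:implications}

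Nothing in this section is needed for Thm.~\ref{thm:main}.

\mypar{The Original Algorithm}
Each round of the algorithm $\conn$ of~\cite{HKMT18} computes the same set
$S=\sweep(G,L)$, but takes $S''=\{e\in S: W(S,e)\le1\}$ as its slot. Its first
slot is the output of \textsf{CapKruskal}. The following contains Theorems~2
and~3 of~\cite{HKMT18}, with explicit constants.

\begin{corollary}
Under the hypothesis of Thm.~\ref{thm:main}, $\conn$ also schedules a spanning
tree in at most $\lceil(4\rho\chi+2)\ln n\rceil$ slots. The first slot of either
algorithm has at least $|F|/(4\rho+2)$ links, for every feasible forest $F$ of
$\calL$.
\end{corollary}

\begin{proof}
The set $S''$ is feasible. Since $S$ is $\frac12$-light in itself,
$\sum_{e\in S}W(S,e)\le|S|/2$, and so $S''$ contains at least half of $S$. The
proof of Thm.~\ref{thm:main} needs nothing else from $S'$. For the second claim,
$F$ is $\rho$-light in $L$, so Lemma~\ref{lem:sweep} gives $|F|\le(2\rho+1)|S|$
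in the first round.
\end{proof}

\mypar{Light Trees}
Inductive independence served only to show that $T^*$ is light. Replacing $T^*$
by any light tree, the same proof gives the following.

\begin{corollary}
\label{cor:light}
Let $\calC$ and $\prec$ be arbitrary. If some spanning tree of $\calL$ is
$\lambda$-light in $L$, then $\twosweep$ schedules a spanning tree in at most
$\lceil(4\lambda+2)\ln n\rceil$ slots. Each slot $S'$ satisfies
$W(S',e)+W(e,S')\le1$ for all $e\in S'$.
\end{corollary}

\mypar{Outgoing Interference}
To operate links in both directions in the SINR model, \cite[Sec.~7]{HKMT18} asks
for slots that also satisfy $W(e,S')\le\frac12$ for all $e\in S'$, and adapts the
algorithm and its analysis to obtain them. Here it suffices to run $\twosweep$
with the weights $2W$. Under the hypothesis of Thm.~\ref{thm:main}, $T^*$ is
$2\rho\chi$-light for these weights, so Cor.~\ref{cor:light} yields at most
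$\lceil(8\rho\chi+2)\ln n\rceil$ slots of the required kind.

\section{Open Issues}

The argument leaves the following untouched.
\begin{itemize}
\item The ratio: We do not improve on $O(\rho\log n)$. Is a ratio of $o(\log n)$
possible when $\rho$ is constant?
\item Other structures: Lemma~\ref{lem:sweep} rests on the exchange property of
forests. It does not cover the Steiner version treated in~\cite{HKMT18,HKMT21},
or the directed version proposed in~\cite{HKMT18}.
\end{itemize}

\end{document}
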